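# A Note on the Johnson–Padberg Algorithm for the Knapsack Problem with Special Ordered Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson and Padberg extended Dantzig's rule to the linear knapsack problem with disjoint special ordered sets and coefficients of arbitrary sign. We prove their algorithm correct by one inequality and one convex combination. Each iteration exhibits a point that is at least as good as every feasible solution and violates at most one constraint. Either this point is optimal, or a line segment drawn to it shows that one variable can be deleted. The same formulation condenses their results on nontrivial facets of the zero-one polytope, which assume that every variable fits into the normalized knapsack, into one comparison of coefficients.

**Key words:** knapsack problem, special ordered sets, multiple-choice constraints, greedy algorithm, facets.

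## Introduction

We study the linear program

$$
\max\Big\{\sum_j c_jx_j \;:\; \sum_j a_jx_j\le a_0,\quad \sum_{j\in K_i}x_j\le 1\ \ (i\in I),\quad x\ge 0\Big\},
\tag{KPSOS}
$$

in which the nonempty sets $K_i$ partition the $n$ variables and all data are real numbers of any sign. The main result of Johnson and Padberg [5] is that (KPSOS) reduces to a standard form with positive coefficients, and that a generalization of Dantzig's rule [2] then finds an optimum with at most two fractional variables. Their proof uses a substitution for negative weights, an elimination for zero weights, an iterated exchange argument and a computation of reduced costs.

The usual treatment of the problem goes back to Sinha and Zoltners [10] and Zemel [11]; see [6, Chapter 11], and [9, Theorem 5] and [7, Proposition 3] for recent versions of the argument. It restricts each set to its upper convex hull, turns the hull edges into the items of an ordinary continuous knapsack problem, and solves that problem greedily. The decrease of the slopes along each hull then allows the solution to be translated back. Glover and Klingman [4] and Dyer [3] work with the dual instead.

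The proof in Section 1 needs no hulls, no auxiliary knapsack problem, no optimality criterion from linear programming and no case distinction on the signs of the data. It also needs no relation between the ratios chosen in different iterations. Dantzig's theorem is a special case and is not used.

The algorithm and the idea of eliminating a lightest variable are those of [5]. The segment argument is a familiar one: a constraint violated by the optimum of a relaxation may be taken to be tight. It underlies Seidel's algorithm [8] and is related to the variable fixing of Bitran and Hax [1]. Our contribution is to observe that one application of it replaces both of the algorithmic propositions of [5]. Section 2, which is independent of that proof, recovers the facet properties established in [5].

## 1. The Algorithm

Add to each $K_i$ its slack variable, with weight and profit zero, and call the enlarged set $N_i$. The problem becomes

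$$
\max\Big\{cx \;:\; ax\le a_0,\quad \sum_{j\in N_i}x_j=1\ \ (i\in I),\quad x\ge0\Big\}.
\tag{P}
$$

From now on the slacks are treated like any other variable. To *delete* a variable is to fix it at zero, which leaves a problem of the same form.

In each $N_i$ choose as *base* $b_i$ a variable of least weight, and among those one of greatest profit. Let $x^0=\sum_i e_{b_i}$, where $e_j$ denotes a unit vector, and put

$$
g_j=a_j-a_{b_i},\qquad d_j=c_j-c_{b_i}\quad (j\in N_i),\qquad g_0=a_0-ax^0 .
$$

Whenever $x$ satisfies the equations of (P),

$$
cx=cx^0+dx,\qquad\text{and}\qquad ax\le a_0\iff gx\le g_0 .
\tag{1.1}
$$

Since $g\ge0$, the problem is infeasible if $g_0<0$. Assume $g_0\ge0$.

Delete every non-base variable with $d_j\le0$. Nothing is lost, because transferring its value to its base preserves feasibility and does not lower the objective. If only bases remain, $x^0$ is optimal. Otherwise each remaining non-base variable has $d_j>0$, and therefore $g_j>0$ by the choice of the base. With the bases read as slacks, (1.1) is now the positive standard form of [5].

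Choose a non-base variable $k$ with the largest ratio $\lambda=d_k/g_k$, let $b$ be the base of its set, and define

$$
y=x^0+\frac{g_0}{g_k}\,(e_k-e_b).
\tag{1.2}
$$

**Proposition 1.1.** *If $g_k\ge g_0$, then $y$ is optimal. If $g_k<g_0$, then for every feasible $x$ there is a feasible $x'$ with $x'_b=0$ and $cx'\ge cx$.*

**Proof.** We have $d\le\lambda g$ and $\lambda>0$, so every feasible $x$ satisfies

$$
dx\le\lambda\, gx\le\lambda g_0=dy,
$$

and hence $cx\le cy$. Since $gy=g_0$, the point $y$ satisfies all constraints of (P) except possibly $y_b\ge0$, where $y_b=1-g_0/g_k$. If $g_k\ge g_0$, it is therefore feasible and optimal.

Otherwise $y_b<0\le x_b$, so the segment from $x$ to $y$ contains a point $x'$ with $x'_b=0$. All other constraints hold at both ends of the segment, hence at $x'$. Finally $cx'\ge cx$, because $cy\ge cx$. ∎

The algorithm repeats the following two steps.

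1. Choose the bases. If $g_0<0$, report infeasibility. Otherwise delete the non-base variables with $d_j\le0$, and return $x^0$ if only bases remain.
2. Choose $k$. If $g_k\ge g_0$, return $y$. Otherwise delete $b$ and go to Step 1.

**Theorem 1.2** (Johnson and Padberg). *For arbitrary real data and any resolution of the remaining ties, the algorithm stops after at most $n+1$ iterations. It reports infeasibility if (KPSOS) is infeasible. Otherwise it returns an optimal solution with at most two fractional variables, and these lie in the same set.*

**Proof.** Every deletion leaves, for each feasible solution, one that is at least as good. Thus the answer for the last problem, which is correct by the above, is also correct for the first. No set becomes empty, since Step 1 keeps the bases and Step 2 keeps $k$. So at most $n$ of the $n+|I|$ variables are deleted, and every iteration but the last deletes one. The vector $x^0$ is zero-one, and $y$ differs from it only in the coordinates $k$ and $b$. ∎

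This is exactly the algorithm of [5], with the eliminated variables kept in view as bases. In the numbering of that report:

- The first execution of Step 1 carries out the reductions (1.1)–(1.4).
- The variable $k$ is the $j_1$ of (1.6), and our Proposition 1.1 contains its Propositions 1.1 and 1.2.
- Deleting $b$ imposes the equation (1.9).
- The next execution of Step 1 chooses the variable $j_*$ of (1.10) as the new base and retains the set (1.11).

**Remark 1.3.** The usual greedy rule on the upper hulls is covered as well. Let $j\ne b,k$ lie in the set of $k$, with $g_j\le g_k$. Split $x_j$ between $k$ and $b$ in the proportions $g_j/g_k$ and $1-g_j/g_k$. The weight is unchanged, and the profit does not fall because $d_j\le\lambda g_j$. All such $j$ may therefore be deleted just before $b$ is. Then $k$ becomes the new base, so each iteration advances along a steepest available hull edge.

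**Example 1.4.** Maximize $x_1+6x_2+7x_3$ subject to

$$
x_1+3x_2+5x_3\le4,\qquad x_1+x_2+x_3\le1,\qquad x\ge0 .
$$

Steps 1 and 2 delete the slack, then delete $x_1$, and then return $x_2=x_3=\tfrac12$. The successive ratios are $2,\ \tfrac52,\ \tfrac12$, and the second base lies strictly below the upper hull. The algorithm of [5] thus need not follow the hull or take its ratios in decreasing order. The usual argument relies on both properties, while Proposition 1.1 uses neither.

## 2. Facets of the Zero-One Polytope

Let $Q$ be the convex hull of the zero-one solutions of (P), with no variables deleted. There is now no objective, so any lightest variable of a set may serve as its base; we take the slack when possible.

Eliminating one variable from each set by means of its equation is an affine bijection of $Q$ onto its image. Eliminating the slacks gives the polytope of the system (C1) of [5]. Eliminating the bases gives that of (C2), with nonnegative weights $g_j$. Valid inequalities and facets of the two polytopes therefore correspond. An inequality $\pi x\le\pi_0$ is carried from one to the other by subtracting from it, for each $i$, the $i$-th equation multiplied by the coefficient of the variable being eliminated. This is Proposition 2.1 of [5].

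As in [5], assume $g_j\le g_0$ for all $j$. Call a facet *nontrivial* if it lies in none of the hyperplanes $x_j=0$, slacks and bases included. The polytope of (C2) contains the origin and the unit vectors, so it is full-dimensional. Hence this definition excludes exactly the facets defined by its nonnegativity and set constraints.

For $j\in N_i$, let $\zeta_j$ be the largest $g$-weight that a zero-one solution with $x_j=1$ places on the sets other than $N_i$. Then $\zeta_j+g_j\le g_0$. Within one set, $g_j\le g_\ell$ implies $\zeta_j\ge\zeta_\ell$. The exchange in the next proof is the one used in [5]; keeping the slacks allows it to be made only once.

**Proposition 2.1.** *Let $\pi x\le\pi_0$ define a nontrivial facet of $Q$, and let $j$ and $\ell$ belong to the same set. If $\zeta_j\ge\zeta_\ell$, then $\pi_j\le\pi_\ell$.*

**Proof.** By nontriviality the facet has a vertex $x$ with $x_\ell=1$. The $g$-weight of $x-e_\ell+e_j$ is at most $\zeta_\ell+g_j\le\zeta_j+g_j\le g_0$, so this point lies in $Q$. Hence $\pi_0-\pi_\ell+\pi_j\le\pi_0$. ∎

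Write the facet in the coordinates of (C2), so that $\pi_{b_i}=0$ for every $i$. Propositions 2.2, 2.3 and 2.4 of [5] follow in turn, for variables of the same set:

- If $g_j=0$, then $\zeta_j=\zeta_{b_i}$, and so $\pi_j=0$.
- If $g_j\le g_\ell$, then $\pi_j\le\pi_\ell$.
- If $\zeta_j=\zeta_\ell$, then $\pi_j=\pi_\ell$.
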